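\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\be}{\mathbf e}
\newcommand{\La}{\Lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cH}{\mathcal H}
\newcommand{\tO}{\widetilde O}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Col}{\operatorname{Col}}
\newcommand{\thr}{\operatorname{thr}}

\begin{document}

\title{\bf Homotopy Universality of the Positive Doubly Stochastic Inverse Eigenvalue Problem on Open Sets of Spectra}
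\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study the set of all positive doubly stochastic matrices with a prescribed spectrum. For every nonempty finite simplicial complex $K$, we find an order $n$ and a nonempty open set of spectra for which this set, taken modulo relabelling and transposition, is a smooth manifold homotopy equivalent to $K$. The spectra consist of distinct numbers close to the $n$th roots of unity. The proof compares the solution set with a space of random placements of rods on a discrete circle. It also gives $2^{\Omega(n^{1/3})}$ inequivalent components for infinitely many $n$, and shows that realizability is NP-hard to decide even with an inverse-polynomial margin. Finally, for every $n\ge4$ and every fixed choice of parameters, we give an open set of realizable spectra for which the residuals of the Riemannian Newton-CG methods of Wang, Zhao, and Bai stay bounded away from zero on an open set of starting points.
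\end{abstract}

\section{Introduction}
An inverse eigenvalue problem (IEP) asks for a matrix with a given structure and given spectral data; see \cite{CG05} for a general account. Wang, Zhao, and Bai \cite{WZB20} considered the following instance. By a {\em list} of order $n$ we mean a multiset of $n$ complex numbers that contains $1$ and is closed under conjugation.

\medskip
{\bf PDStIEP.} {\em For a list $\La$ of order $n$, find an element of
\[
\cS(\La):=\{C\in\R^{n\times n}\mid C_{ij}>0\ \text{for all } i,j,\ \ C\be=C^T\be=\be,\ \ C\text{ has spectrum }\La\},
\]
where $\be$ is the all-ones vector.}
\medskip

The list is {\em realizable} if $\cS(\La)\ne\emptyset$. In \cite{WZB20} the PDStIEP is turned into an underdetermined equation on a product manifold, whose zero set projects onto $\cS(\La)$. The equation is solved by Riemannian Newton-CG methods, and it is observed that the computed matrix changes with the starting point. Some of this nonuniqueness is trivial, because $\cS(\La)$ is invariant under the group $\cG_n\cong S_n\times\Z_2$ generated by permutation similarities (relabellings) and transposition. We ask about the rest. {\em Up to these symmetries, can any two solutions be joined by a path of solutions? More generally, which shapes can $\cS(\La)/\cG_n$ have, and which of them survive small errors in the data?}

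Work on the doubly stochastic IEP has concentrated on existence, going back to \cite{PM65}, and on computing one solution \cite{WZB20,YB16}. Mourad and Abbas \cite{MA13} studied symmetric doubly stochastic matrices that are determined by their spectra. Boyle, Kim, and Roush \cite{BKR12} used paths of similar positive matrices to establish strong shift equivalence, and Tomei \cite{T84} studied the topology of isospectral manifolds of symmetric tridiagonal matrices. Theorems stating that a class of solution spaces has arbitrary topology originate with Mn\"ev \cite{M88}. The one closest to our setting is Shitov's theorem on nonnegative matrix factorizations \cite{S16}; see also \cite{MSS03}. We know of no published description of the topology of $\cS(\La)$. The difficulty is that only $n-1$ numbers are prescribed for $(n-1)^2$ unknowns, no entry is allowed to vanish, and we want the prescribed numbers to vary freely in an open set.

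We show that every finite homotopy type occurs, and that it occurs on an open set of lists with distinct entries (Theorem \ref{thm:main}). For example, every finitely presented group is the fundamental group of a component of some $\cS(\La)$. The construction takes place near a cyclic permutation matrix. Individual eigenvalues near permutation matrices are studied in \cite{VG26}, whereas we fix the whole spectrum. To second order, the spectral equations become non-overlap conditions for rods on a circle, and these can encode graph colourings. The resulting spaces are variants of Lov\'asz's Hom complexes \cite{BK06}, whose topological universality is known \cite{C07,D09}. The new step is the passage from spectral data to these complexes.

The same construction gives a lower bound for the number of components (Theorem \ref{thm:comp}) and a hardness result (Theorem \ref{thm:hard}). Borobia and Canogar \cite{BC17} proved that the real nonnegative IEP is NP-hard. Their reduction starts from the partition problem and uses a double Perron root, which a positive matrix cannot have. Ours concerns positive matrices, needs only $O(\log n)$ bits per eigenvalue, and tolerates inverse-polynomial errors. We also prove that the methods of \cite{WZB20} can fail on open sets of realizable data and starting points for every $n\ge4$ (Theorem \ref{thm:trap}).

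Our notation is as follows. The distance between two lists is the largest distance between matched entries, minimized over matchings. Open sets of lists refer to this distance. Rows and columns are indexed by $\Z_n=\Z/n\Z$, and $P$ is the permutation matrix with $P_{p,p+1}=1$. An {\em $n$-cycle} is a relabelling of $P$. We write $\Delta$ for the simplex of probability vectors on $\Z_n$, and $\odot$, $\oslash$ for the entrywise product and quotient. For a probability vector $z$ with $d$ entries, put
\begin{equation}\label{eq:thr}
\thr(z)_p:=\frac{(z_p-\frac1{2d})_+}{\sum_j(z_j-\frac1{2d})_+},\qquad t_+:=\max\{t,0\}.
\end{equation}
The denominator is at least $1/2$, so $\thr$ is continuous and $\thr(z)\le2z$ entrywise.

Section \ref{sec:2} introduces coordinates near an $n$-cycle and defines rod systems. Section \ref{sec:3} states and proves the results on the solution set. Section \ref{sec:4} treats the Newton-CG methods, and Section \ref{sec:5} lists some remaining questions.

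\section{Doubly stochastic matrices near a cyclic permutation}\label{sec:2}
We first describe a list by its power sums and a matrix by its cyclic diagonals. We then define the combinatorial model for the solution set.

\subsection{Reformulation}
For a list $\La=\{\lambda_1,\dots,\lambda_n\}$, let
\[
\tau_k(\La):=\frac1k\sum_{i=1}^n\lambda_i^k,\qquad k=1,\dots,n-1.
\]
Write $\chi(z):=\prod_i(z-\lambda_i)=z^n+a_1z^{n-1}+\dots+a_n$. Newton's identities and $\chi(1)=0$ give
\begin{equation}\label{eq:newton}
1+\sum_{k<n}a_kz^k\equiv\exp\Big(-\sum_{k<n}\tau_kz^k\Big)\pmod{z^n},\qquad a_n=-1-\sum_{k<n}a_k .
\end{equation}
Hence $\tau=(\tau_1,\dots,\tau_{n-1})$ is a homeomorphism from the space of lists onto $\R^{n-1}$. It sends the list of $n$th roots of unity to $0$.

For a matrix $C$, $1\le k\le n$, and $p\in\Z_n$, put
\[
c_{k,p}:=C_{p+k-1,\,p},\qquad m_k:=\sum_pc_{k,p}=\tr(P^{k-1}C),\qquad I(k,p):=\{p,\dots,p+k-1\}\subset\Z_n .
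\]
We call $(c_{k,p})_p$ the $k$th diagonal of $C$. The first diagonal is the main one, and the $n$th is the one occupied by $P$. For $k<n$, the entry $c_{k,p}$ closes the path $p\to p+1\to\dots\to p+k-1$ into a cycle. Its vertex set $I(k,p)$ is called the {\em rod} of length $k$ at position $p$.

\begin{lemma}\label{lem:loc}
Let $n\ge8$ and let $\La$ be a list with $\nu:=\sum_{k<n}|\tau_k(\La)|\le1/(8n)$. Then the entries of $\La$ are distinct and have modulus at most $1+1/(2n)$. Every doubly stochastic matrix with spectrum $\La$ can be relabelled so that
\[
c_{n,p}\ge1-4\nu\quad(p\in\Z_n),\qquad 0\le m_k\le2\tau_k(\La)\quad(1\le k<n).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:newton}, $\sum_{k<n}|a_k|\le e^\nu-1\le2\nu$ and $|a_n+1|\le2\nu$. A root $z$ of $\chi$ with $|z|>1$ therefore satisfies $|z|\le\sum_{k\le n}|a_k|\le1+4\nu$. For $|z|\ge1$ we have $|\chi'(z)|\ge n(1-2\nu)|z|^{n-1}>0$. For $|z|\le1$ we have
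\[
|n\chi(z)-z\chi'(z)|=\Big|\sum_{k\le n}ka_kz^{n-k}\Big|\ge n(1-4\nu)>0 .
\]
So all roots are simple.

Let $C$ be doubly stochastic with spectrum $\La$. The squared Euclidean norm of a column is at most its largest entry, which is at most $1$. By Hadamard's inequality, each column has an entry of size at least $|\det C|^2=a_n^2\ge1-4\nu>1/2$. These entries lie in different rows and define a permutation. If it had a cycle of length $k<n$, then $\tau_k=\tr(C^k)/k\ge(1-4\nu)^k\ge1/2>\nu$. Thus it is an $n$-cycle, and after relabelling it is $P$. The cycles on the rods $I(k,p)$ then give $\tau_k\ge(1-4\nu)^{k-1}m_k\ge m_k/2$.
\end{proof}

Next we solve the row and column sum equations. The columns of $C$ sum to $1$ if and only if
\begin{equation}\label{eq:cn}
c_{n,p}=1-\sum_{k<n}c_{k,p}\qquad(p\in\Z_n).
\end{equation}
Given this, row $i$ sums to $1$ if and only if $\sum_{k<n}c_{k,i-k+1}=\sum_{k<n}c_{k,i+1}$. Give the rod $I(k,p)$ the weight $c_{k,p}$. The last equation says that the rods ending at $i$ and the rods starting at $i+1$ have equal total weight. Hence all rows sum to $1$ if and only if every point of $\Z_n$ is covered by the same total weight, that is,
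\begin{equation}\label{eq:c1}
c_{1,i}=\frac1n\sum_{k=1}^{n-1}km_k-\sum_{k=2}^{n-1}\ \sum_{p:\,i\in I(k,p)}c_{k,p}\qquad(i\in\Z_n).
\end{equation}
The right-hand sides of \eqref{eq:c1} add up to $m_1$. Consequently $m_1$ and the diagonals $2,\dots,n-1$ are free coordinates on the real matrices with unit row and column sums.

For an $n$-cycle $\Pi$, let $\cS_\Pi(\La)$ be the set of $C\in\cS(\La)$ whose entries on the support of $\Pi$ exceed $1/2$. These sets are disjoint and open in $\cS(\La)$. The group $\cG_n$ acts transitively on the $(n-1)!$ $n$-cycles, so the stabilizer $\cD_n$ of $P$ has order $2n$. It is generated by $(C_{ij})\mapsto(C_{i-1,j-1})$ and $(C_{ij})\mapsto(C_{-j,-i})$, which rotate and reflect the rods.

\subsection{Rod systems}
\begin{definition}
A {\em rod system} of order $n\ge8$ is a simple graph $(\cT,\cE)$ whose vertices are odd integers in $[3,n/2)$, such that a sum $k+l$ with $k,l\in\cT_1:=\cT\cup\{1\}$ determines $k$ and $l$ up to order. If $\{k,l\}\in\cE$, we say that $k$ and $l$ {\em conflict}.
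\end{definition}

Let $X:=\prod_{k=2}^{n-1}\Delta$, with points $x=(x_{k,p})$ and relative interior $X^\circ$. We regard $x_k$ as the law of a random position for the rod of length $k$. For $e=\{k,l\}\in\cE$, the probability that independently placed rods of lengths $k$ and $l$ overlap is
\[
q_e(x):=\sum_{p,p':\ I(k,p)\cap I(l,p')\neq\emptyset}x_{k,p}\,x_{l,p'} .
\]
The {\em placement complex} of the rod system is
\[
\cH:=\{x\in X\mid q_e(x)=0\ \text{for all }e\in\cE\}.
\]
It is a union of faces of $X$ and is invariant under $\cD_n$.

Let $\cJ:=\{1,\dots,n-1\}\setminus\cT_1$. Every sum of two elements of $\cT_1$ is even and less than $n$, so it lies in $\cJ$. Put $\delta:=1/(64n^2)$ and
\[
w_k:=\begin{cases}1,&k\in\cT_1,\\2,&k\in\cJ,\end{cases}
\qquad
y^*_k:=\begin{cases}
n^2,&k=1,\\
1,&k\in\cT,\\
\delta,&k=l+l'\ \text{with }\{l,l'\}\in\cE,\\
n^4,&\text{for the other }k\in\cJ.
\end{cases}
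\]
For $\ep>0$ we attach to the rod system the nonempty open set of lists
\begin{equation}\label{eq:O}
\mathcal O_\ep:=\big\{\La\ \big|\ |\tau_k(\La)-\ep^{w_k}y^*_k|<\ep^3\ \text{for }1\le k<n\big\}.
\end{equation}
The values $y^*_k=1$ force the rods of $\cT$ to be present. Two overlapping rods produce a closed walk whose length is the sum of their lengths, so the values $\delta$ keep conflicting rods apart. The value $n^2$ keeps \eqref{eq:c1} positive, and the values $n^4$ leave all other overlaps unrestricted.

\section{Topological analysis}\label{sec:3}
We begin with the three main statements.

\begin{theorem}\label{thm:main}
Let $K$ be a nonempty finite simplicial complex. There are an order $n$ and a nonempty open set $\mathcal O$ of lists of order $n$, each with distinct entries, such that for every $\La\in\mathcal O$:
\begin{enumerate}
\item[\rm(i)] $\cS(\La)$ is a smooth manifold of dimension $(n-1)(n-2)$;
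\item[\rm(ii)] $\cS(\La)$ is a disjoint union of $2\cdot n!$ open subsets, each homotopy equivalent to $K$, which are permuted simply transitively by $\cG_n$.
\end{enumerate}
In particular, $\cS(\La)/\cG_n$ is a smooth manifold homotopy equivalent to $K$. The set $\mathcal O$ can be chosen inside any neighbourhood of the list of $n$th roots of unity.
\end{theorem}

No other nonempty homotopy types are possible, for any list. Indeed, generators of the ring of $\cG_n$-invariant polynomials identify $\cS(\La)/\cG_n$ with a semialgebraic set, and such a set has the homotopy type of a finite complex by the triangulation theorem \cite[Chapter 9]{BCR98}.

\begin{theorem}\label{thm:comp}
There is a constant $a>0$ such that, for infinitely many $n$, the space $\cS(\La)/\cG_n$ has at least $2^{an^{1/3}}$ connected components for all $\La$ in some nonempty open set of lists of order $n$.
\end{theorem}

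\begin{theorem}\label{thm:hard}
There is a constant $c$ for which the following problem is NP-hard. Given a list $\La$ of order $n$, whose entries have rational real and imaginary parts of $O(\log n)$ bits, distinguish between the two cases:
\begin{enumerate}
\item[\rm(a)] every list within distance $n^{-c}$ of $\La$ is the spectrum of a positive doubly stochastic matrix;
\item[\rm(b)] no list within distance $n^{-c}$ of $\La$ is the spectrum of a doubly stochastic matrix.
\end{enumerate}
\end{theorem}

All three rest on the following comparison.

\begin{proposition}\label{prop:rod}
There is an absolute integer constant $c_0$ such that the following holds for every rod system of order $n$, every $0<\ep\le n^{-c_0}$, and every $\La\in\mathcal O_\ep$.
\begin{enumerate}
\item[\rm(i)] Lemma {\rm\ref{lem:loc}} applies to $\La$. In particular, $\cS(\La)$ is the disjoint union of the sets $\cS_\Pi(\La)$.
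\item[\rm(ii)] $\cS_P(\La)$ is a smooth manifold of dimension $(n-1)(n-2)$, possibly empty. There is a continuous $\cD_n$-equivariant map $\cS_P(\La)\to\cH$ that is a homotopy equivalence.
\item[\rm(iii)] If $\cH=\emptyset$, then no doubly stochastic matrix has spectrum $\La$.
\end{enumerate}
\end{proposition}

We prepare its proof with three lemmas. Fix a rod system. We write $\tO(t)$ for a quantity of modulus at most $n^{c}t$, where $c$ is an absolute constant, and we assume $\ep\le n^{-c_0}$ with $c_0$ large enough for the finitely many estimates below.

For $\mu\in\R^{n-1}$ and $x\in X$, let $C(\mu,x)$ be the matrix defined by
\[
m_1=\ep\mu_1,\qquad c_{k,p}=\ep^{w_k}\mu_kx_{k,p}\quad(2\le k<n),
\]
together with \eqref{eq:c1} and \eqref{eq:cn}, in which $m_k=\ep^{w_k}\mu_k$. Then
\[
C(\mu,x)=P+\ep A+\ep^2B,
\]
where $A$ and $B$ do not depend on $\ep$, are linear in $\mu$, and are affine in $x$. The matrix $A$ involves only the $\mu_k$ with $k\in\cT_1$, and its $k$th diagonal $(\alpha_{k,p})_p$ vanishes unless $k\in\cT_1\cup\{n\}$. Define
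\begin{equation}\label{eq:Q}
Q_s(\mu,x):=\frac12\sum_{\substack{k,l\in\cT_1\\k+l=s}}\ \ \sum_{p,p':\ I(k,p)\cap I(l,p')\ne\emptyset}\alpha_{k,p}\,\alpha_{l,p'},\qquad1\le s<n .
\end{equation}
Note that $Q_s=0$ for $s\in\cT_1$. Let $\mathcal B:=\{\mu\in\R^{n-1}\mid\|\mu\|_\infty\le3n^4\}$. The first lemma expands the spectral equations.

\begin{lemma}\label{lem:exp}
For $(\mu,x)\in\mathcal B\times X$ and $1\le s<n$,
\begin{equation}\label{eq:exp}
\frac{\tr C(\mu,x)^s}{s\,\ep^{w_s}}=\mu_s+Q_s(\mu,x)+\ep R_s(\mu,x),
\end{equation}
where $R_s$ is a polynomial which, together with its first partial derivatives, is $\tO(1)$ on $\mathcal B\times X$.
\end{lemma}
\begin{proof}
Since $\tr P^s=0$, the expansion in powers of $\ep$ begins with
\[
\frac1s\tr C^s=\ep\tr(P^{s-1}A)+\ep^2\Big(\tr(P^{s-1}B)+\frac12\sum_{j=0}^{s-2}\tr(AP^jAP^{s-2-j})\Big)+\cdots .
\]
For $s\in\cT_1$ the coefficient of $\ep$ is $\mu_s$. Now let $s\in\cJ$. Then that coefficient is $0$, and $\tr(P^{s-1}B)=\mu_s$. The trace $\tr(AP^jAP^{s-2-j})$ is the sum of the products $\alpha_{k,p}\alpha_{l,p'}$, with $k,l\in\cT_1\cup\{n\}$, for which
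\[
p+j\equiv p'+l-1\quad\text{and}\quad p'+s-2-j\equiv p+k-1\pmod n .
\]
Given the first congruence, the second is equivalent to $k+l\equiv s$. As $s\in\cJ$, neither $k$ nor $l$ can be $n$. So $k,l\in\cT_1$ and $k+l=s$. The first congruence has at most one solution $j\in[0,s-2]$. It has one exactly when $p'-p$ is congruent to an integer in $[1-l,k-1]$, that is, when $I(k,p)$ meets $I(l,p')$. Hence the coefficient of $\ep^2$ is $\mu_s+Q_s$.

It remains to bound the higher terms. There is an absolute constant $c_1$ with $\|A\|_2+\|B\|_2\le n^{c_1}$ for all complex $\mu,x$ such that $\|\mu\|_\infty\le3n^4+1$ and $\|x\|_\infty\le2$. For complex $\zeta$ with $|\zeta|\le\ep_1:=n^{-c_1-1}$, the matrix $P+\zeta A+\zeta^2B$ has spectral norm at most $1+1/n$. The trace of its $s$th power thus has modulus at most $3n$. By Cauchy's estimates, the coefficient of $\zeta^j$ in this trace and the first partial derivatives of that coefficient are bounded by $3n\ep_1^{-j}$ on $\mathcal B\times X$. For $\ep\le\ep_1/2$, summing over $j>w_s$ bounds $R_s$ and its first partial derivatives by $6n\ep_1^{-3}$.
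\end{proof}

The second lemma shows that the spectrum determines the masses $\mu$ once the laws $x$ are chosen.

\begin{lemma}\label{lem:solve}
Let $\La\in\mathcal O_\ep$. For each $x\in X$ there is exactly one $\mu(x)\in\mathcal B$ such that $C(\mu(x),x)$ has spectrum $\La$. The map $x\mapsto\mu(x)$ is smooth. For $e=\{k,l\}\in\cE$, the function $g_e(x):=\mu_{k+l}(x)$ satisfies
\begin{equation}\label{eq:g}
g_e=\delta-q_e+\tO(\ep),\qquad\nabla g_e=-\nabla q_e+\tO(\ep)\qquad\text{on }X.
\end{equation}
For $x\in X^\circ$, the matrix $C(\mu(x),x)$ lies in $\cS_P(\La)$ if and only if $g_e(x)>0$ for all $e\in\cE$.
\end{lemma}
\begin{proof}
Put $y_k:=\ep^{-w_k}\tau_k(\La)$, so that $\|y-y^*\|_\infty\le\ep$. The matrix $C(\mu,x)$ is real and has the eigenvalue $1$. By \eqref{eq:newton} and \eqref{eq:exp}, it has spectrum $\La$ if and only if $\mu+Q(\mu,x)=y-\ep R(\mu,x)$. The vector $Q(\mu,x)$ depends only on the components of $\mu$ in $\cT_1$, and its own components in $\cT_1$ vanish. Hence $\mu\mapsto\mu+Q(\mu,x)$ has the inverse $\Phi(u,x):=u-Q(u,x)$, and the equation becomes
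\begin{equation}\label{eq:fix}
\mu=\Phi\big(y-\ep R(\mu,x),\,x\big).
\end{equation}

At $\mu=y^*$, formula \eqref{eq:c1} gives $\alpha_{1,p}\ge n-|\cT|>0$, since $|\cT|\le n/4$. So all terms of \eqref{eq:Q} are nonnegative, and
\[
0\le Q_s(y^*,x)\le\tfrac12(n^2+n/4)^2\le\tfrac23n^4 .
\]
For $e=\{k,l\}\in\cE$, uniqueness of sums in $\cT_1$ gives $Q_{k+l}(y^*,x)=q_e(x)$. Therefore
\begin{equation}\label{eq:Phi}
\Phi_s(y^*,x)\ \begin{cases}
=y^*_s,&s\in\cT_1,\\
=\delta-q_e(x),&s=k+l,\ e=\{k,l\}\in\cE,\\
\in[n^4/3,\,n^4],&\text{otherwise}.
\end{cases}
\end{equation}
The map $\Phi$ is polynomial of degree at most four with coefficients $\tO(1)$. By Lemma \ref{lem:exp}, the right-hand side of \eqref{eq:fix} equals $\Phi(y^*,x)+\tO(\ep)$ on $\mathcal B$ and has Lipschitz constant $\tO(\ep)$ in $\mu$. It is thus a contraction of $\mathcal B$ into its interior. Its unique fixed point $\mu(x)$ is smooth on a neighbourhood of $X$ by the implicit function theorem. Equation \eqref{eq:fix} and its derivative in $x$ give
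\[
\mu(x)=\Phi(y^*,x)+\tO(\ep),\qquad\partial_x\mu(x)=\partial_x\Phi(y^*,x)+\tO(\ep).
\]
With \eqref{eq:Phi}, this proves \eqref{eq:g} and shows that every component of $\mu(x)$ other than the $g_e(x)$ is positive.

Let $x\in X^\circ$. The diagonals $2,\dots,n-1$ of $C(\mu(x),x)$ are then positive if and only if all $g_e(x)>0$. In that case \eqref{eq:c1} and \eqref{eq:cn} give
\[
c_{1,p}\ge\frac{m_1}n-\sum_{k=2}^{n-1}m_k=\ep(n-|\cT|)+\tO(\ep^2)>0,\qquad c_{n,p}=1+\tO(\ep)>\frac12 .\qedhere
\]
\end{proof}

The third lemma shows that the error terms in \eqref{eq:g} do not affect the homotopy type. For $x\in X$, define $\hat x\in X$ by $\hat x_{k,p}:=x_{k,p}^2/\sum_jx_{k,j}^2$, and put $r(x):=(\thr(\hat x_k))_k$.

\begin{lemma}\label{lem:htpy}
Let $U:=\{x\in X^\circ\mid g_e(x)>0\text{ for all }e\in\cE\}$. Then $r$ maps $U$ into $\cH$, and $r:U\to\cH$ is a homotopy equivalence.
\end{lemma}
\begin{proof}
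By \eqref{eq:g} we may assume $|g_e-(\delta-q_e)|\le\delta/2$. Then
\begin{equation}\label{eq:sand}
q_e(x)<\delta/2\ \Longrightarrow\ g_e(x)>0,\qquad g_e(x)\ge0\ \Longrightarrow\ q_e(x)\le2\delta .
\end{equation}
Let $x\in U$. Since $\hat x_{k,p}\le nx_{k,p}^2$, we have
\begin{equation}\label{eq:hat}
q_e(\hat x)\le n^2q_e(x)^2\le4n^2\delta^2=\delta/16<1/(2n)^2 .
\end{equation}
Two overlapping positions of conflicting rods therefore cannot both have $\hat x$-weight greater than $1/(2n)$. So $r(x)\in\cH$.

Put $\beta:=\delta/40$ and define $\iota:\cH\to X^\circ$ by $\iota(z)_{k,p}:=(1-\beta)z_{k,p}+\beta/n$. Then $q_e(\iota(z))\le2\beta+\beta^2<\delta/2$, so $\iota(\cH)\subset U$. If $z_{k,p}=0$, the corresponding entry of $\widehat{\iota(z)}$ is at most $\beta^2/n<1/(2n)$, and hence $r(\iota(z))_{k,p}=0$. The segment from $r(\iota(z))$ to $z$ thus lies in $\cH$. This shows $r\circ\iota\simeq\mathrm{id}_\cH$.

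We join $x\in U$ to $\iota(r(x))$ in two stages. In the first stage we follow
\[
x_{k,p}(t):=\frac{x_{k,p}^{\theta}}{\sum_jx_{k,j}^{\theta}},\qquad\theta=e^t,\quad0\le t\le\log2,
\]
which runs in $X^\circ$ from $x$ to $\hat x$. Along this path,
\[
\dot x_{k,p}=x_{k,p}\big(\log x_{k,p}+h_k\big),\qquad h_k:=-\sum_jx_{k,j}\log x_{k,j}\in[0,\log n].
\]
Hence $\|\dot x\|_1\le2n\log n$. Each summand $x_{k,p}x_{l,p'}$ of $q_e$ is at most $q_e$, so its logarithmic derivative is at most $\log q_e+2\log n$. Therefore
\[
\dot q_e\le q_e\log(n^2q_e).
\]
Suppose that some $g_e(x(t))$ vanishes, and consider the first such $t$. There $\dot g_e\le0$, and $\delta/2\le q_e\le2\delta$ by \eqref{eq:sand}. It follows that $\dot q_e\le-\frac\delta2\log32<-\delta$. Now \eqref{eq:g} gives $\dot g_e\ge\delta+\tO(\ep)>0$, a contradiction. So the first stage stays in $U$.

In the second stage we follow the segment from $\hat x$ to $\iota(r(x))$. Every point $z$ on it satisfies $0<z_{k,p}\le2\hat x_{k,p}+\beta/n$. By \eqref{eq:hat},
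\[
q_e(z)\le4q_e(\hat x)+4\beta+\beta^2\le\delta/4+\delta/8<\delta/2,
\]
so $z\in U$. Both stages depend continuously on $x$. Hence $\iota\circ r\simeq\mathrm{id}_U$.
\end{proof}

We can now compare the solution set with the placement complex.

\begin{proof}[\bf Proof of Proposition \ref{prop:rod}]
By \eqref{eq:O}, $\sum_k|\tau_k(\La)|=\tO(\ep)\le1/(8n)$. This proves (i).

Let $C$ be doubly stochastic with spectrum $\La$, labelled as in Lemma \ref{lem:loc}. Put $\mu_k:=\ep^{-w_k}m_k$ and $x_{k,p}:=c_{k,p}/m_k$, choosing $x_k\in\Delta$ arbitrarily if $m_k=0$. Then $C=C(\mu,x)$. The bound $0\le m_k\le2\tau_k(\La)$ gives $\mu\in\mathcal B$, so $\mu=\mu(x)$ by Lemma \ref{lem:solve}.

In particular $g_e(x)\ge0$, and \eqref{eq:sand} gives $q_e(x)\le2\delta<1/n^2$ for all $e$. For each $k$ choose a position $p_k$ with $x_{k,p_k}\ge1/n$. Conflicting rods at these positions do not overlap, so $\cH\ne\emptyset$. This proves (iii).

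If $C\in\cS_P(\La)$, no relabelling is needed and $x\in U$. Conversely, $C(\mu(x),x)\in\cS_P(\La)$ for every $x\in U$. The smooth map $x\mapsto C(\mu(x),x)$ has the left inverse $C\mapsto(c_{k,p}/m_k)$, which is smooth on all positive matrices. It is therefore an embedding of the open set $U\subset X^\circ$ with image $\cS_P(\La)$, and $\dim X^\circ=(n-1)(n-2)$. Both $C\mapsto x$ and $r$ commute with $\cD_n$. Lemma \ref{lem:htpy} now proves (ii).
\end{proof}

We next construct rod systems with a prescribed placement complex. Let $\Gamma$ be a finite simple graph, let $d\ge2$, and give each vertex $v$ a nonempty {\em palette} $D_v\subset\{1,\dots,d\}$. Let $\Col(\Gamma)$ be the space of families $(z_v)$, where $z_v$ is a probability vector supported in $D_v$, such that adjacent vertices have disjoint supports. With full palettes this is the Hom complex from $\Gamma$ to the complete graph on $d$ vertices \cite{BK06}. It is nonempty if and only if $\Gamma$ can be properly coloured from the palettes.

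\begin{lemma}\label{lem:col}
Let $N:=4d+|V(\Gamma)|$. One can construct, in time polynomial in $N$, a rod system of order $n$, with $N^3\le n\le180\,dN^3$, whose placement complex is a disjoint union of $2n$ open subsets, each homotopy equivalent to $\Col(\Gamma)$. If they are nonempty, $\cD_n$ permutes them simply transitively.
\end{lemma}
\begin{proof}
We use $2d$ {\em tiles} and $2d$ {\em bridges}, both labelled modulo $2d$, and one {\em marker} for each vertex of $\Gamma$. Number these $N$ rods by $i=1,\dots,N$. Put $L:=20N^3$ and give rod $i$ the odd length
\[
k_i:=b_iL+6Ni^2+2i+1,
\]
where $b_i=3$ for markers, $b_i=4$ for tiles, and $b_i=5$ for bridges. With $b_0:=0$ the same formula gives $k_0=1$. We have $0<k_i-b_iL\le9N^3<L/2$. So the residue of $k_i+k_j$ modulo $L$ determines $3N(i^2+j^2)+(i+j)$. As $i+j<3N$, it determines $i+j$ and $i^2+j^2$, and hence $\{i,j\}$.

Let $n$ be the total length of the tiles. Then $16L\le8dL\le n\le9dL$, and all $k_i<n/2$. Thus any choice of conflicts gives a rod system. We choose the following ones:
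\begin{itemize}
\item any two tiles conflict;
\item bridge $j$ conflicts with all tiles except tiles $j$ and $j+1$;
\item marker $v$ conflicts with all tiles except the tiles $2j$ with $j\in D_v$;
\item the markers of adjacent vertices conflict.
\end{itemize}

Let $x\in\cH$. Whichever positions are selected from the supports of the $x_k$, conflicting rods are disjoint. In particular the tiles partition $\Z_n$. The position of each tile is then determined by those of the others, so each tile has only one position in its support. Bridge $j$ lies in the union of tiles $j$ and $j+1$ and is longer than either, so these two tiles are neighbours. The tiles therefore occur in the cyclic order $1,\dots,2d$ or in its reverse. There are exactly $2n$ such tilings, and $\cD_n$ permutes them simply transitively. They divide $\cH$ into $2n$ open and closed subsets.

Fix a tiling and let $\cH_0$ be the corresponding subset. Each bridge has a nonempty set of allowed positions and is subject to no further condition. The lengths outside $\cT$ are unrestricted. No two even tiles are neighbours, so a position of marker $v$ is allowed exactly when it lies inside a single tile $2j$ with $j\in D_v$. Every marker fits into every tile. Two markers in the same tile overlap, since their total length exceeds $6L$.

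Define $\pi:\cH_0\to\Col(\Gamma)$ by letting $\pi(x)_{v,j}$ be the probability that marker $v$ lies in tile $2j$. Choose one position for each marker in each of its allowed tiles, and one allowed position for each bridge and each unrestricted length. Placing all weight at these positions defines a continuous section $\sigma$ of $\pi$. Whether two markers overlap depends only on their tiles, so the segment from $x$ to $\sigma(\pi(x))$ lies in $\cH_0$. Hence $\pi$ is a homotopy equivalence.
\end{proof}

We are ready to prove the main theorems.

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
Take the vertices of $K$ in $\{1,\dots,d\}$ with $d\ge2$, and identify $K$ with the set of probability vectors whose support is a face. Let $\Gamma$ be a star. Its centre has the palette $\{1,\dots,d\}$, and it has one leaf with palette $D$ for each nonempty $D\subset\{1,\dots,d\}$ that is not a face of $K$. Write the points of $\Col(\Gamma)$ as $(z,(z_D))$. The support of $z$ contains no non-face $D$, because it misses the support of $z_D$. So $(z,(z_D))\mapsto z$ maps $\Col(\Gamma)$ to $K$.

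Conversely, let $z\in K$. Each non-face $D$ contains an index $j$ with $z_j=0$. Hence there is a probability vector $u_D(z)$ on $D$ proportional to $\big((\frac1{2d}-z_j)_+\big)_{j\in D}$, and it depends continuously on $z$. Its support is disjoint from that of $\thr(z)$. Thus $z\mapsto(\thr(z),(u_D(z)))$ maps $K$ to $\Col(\Gamma)$.

The two maps are homotopy inverses. In $K$, use the segment from $z$ to $\thr(z)$. In $\Col(\Gamma)$, first move $z$ to $\thr(z)$ and then move each $z_D$ to $u_D(z)$, both along segments. So $\Col(\Gamma)\simeq K$.

Take the rod system of Lemma \ref{lem:col} and let $\mathcal O:=\mathcal O_\ep$ with $\ep\le n^{-c_0}$. By Proposition \ref{prop:rod}, the lists in $\mathcal O$ have distinct entries and (i) holds. The preimages of the $2n$ pieces of $\cH$ divide $\cS_P(\La)$ into $2n$ open and closed subsets, which $\cD_n$ permutes simply transitively. A homotopy equivalence restricts to one over any union of components, so each subset is homotopy equivalent to $K$. Since $\cG_n$ permutes the $(n-1)!$ sets $\cS_\Pi(\La)$ transitively with stabilizer $\cD_n$, we obtain (ii). Finally, $\mathcal O_\ep$ approaches the list of $n$th roots of unity as $\ep\to0$.
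\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:comp}]
Let $\Gamma$ consist of $m$ disjoint edges, with $d=2$ and full palettes. Then $\Col(\Gamma)$ consists of $2^m$ points. As in the preceding proof, $\cS(\La)/\cG_n\simeq\Col(\Gamma)$ for all $\La\in\mathcal O_\ep$. Lemma \ref{lem:col} gives $(2m+8)^3\le n\le360(2m+8)^3$, and the claim follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:hard}]
We reduce from $3$-colourability, which is NP-complete \cite{GJS76}. Given a graph $\Gamma$, apply Lemma \ref{lem:col} with $d=3$ and full palettes, and put $\ep:=n^{-c_0}$. By Proposition \ref{prop:rod}, every list in $\mathcal O_\ep$ is realizable if $\Gamma$ is $3$-colourable. Otherwise no list in $\mathcal O_\ep$ is the spectrum of a doubly stochastic matrix.

Let $\La^*$ be the list with $\tau_k=\ep^{w_k}y^*_k$. Its polynomial $\chi$ has rational coefficients, which can be computed from \eqref{eq:newton} in polynomial time. By Lemma \ref{lem:loc}, its roots are simple and have modulus at most $1+1/(2n)$. On the disc of radius $1+1/n$, the functions $z^k/k$ with $k<n$ have Lipschitz constant less than $3$. Hence every list within distance $\ep^3/(4n)$ of $\La^*$ belongs to $\mathcal O_\ep$.

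The roots of a squarefree rational polynomial can be isolated and approximated to a given number of bits in polynomial time \cite{MSW15}. Keep the root $1$, round the other real roots to real numbers, and round conjugate pairs together. This produces a list $\La$ within distance $\ep^3/(8n)$ of $\La^*$, with $O(\log n)$ bits per entry. Take $c:=3c_0+2$, so that $n^{-c}\le\ep^3/(8n)$. Then $\La$ satisfies (a) if $\Gamma$ is $3$-colourable and (b) otherwise.
\end{proof}

\section{Dependence of the Newton-CG methods on the starting point}\label{sec:4}
When the doubly stochastic realizations of a list fall into separate pieces, a small change of the data can destroy one piece and preserve another. In this section, we show that the methods of \cite{WZB20} can remain near the piece that has disappeared.

We recall what we need about \cite[Algorithms 2.1 and 2.2]{WZB20}, run in exact arithmetic. The unknown is $Z=(C,Q,W,V)$, where $C$ is positive doubly stochastic, $Q$ is now an orthogonal matrix, and $(W,V)$ parametrizes a real Schur form $T$ with spectrum $\La$. For a real list, $W=0$ and $T$ is the diagonal matrix of eigenvalues plus the strictly upper triangular matrix $V$. The residual is $F(Z)=C-QTQ^T$. The manifold has a product metric whose first factor is $\|\xi\|_C^2=\sum_{i,j}\xi_{ij}^2/C_{ij}$. With $J_k:=\mathrm DF(Z_k)$ and $\phi_k:=\|F(Z_k)\|_F$, both methods compute $\Delta Y_k$ such that
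\begin{equation}\label{eq:alg}
\|(J_kJ_k^*+\bar\sigma_k\,\mathrm{id})[\Delta Y_k]+F(Z_k)\|_F\le\phi_k^2,\qquad\bar\sigma_k=\min\{\bar\sigma_{\max},\phi_k\},
\end{equation}
where $\bar\sigma_{\max}\in(0,1)$. They then retract the tangent vector $\alpha_kJ_k^*[\Delta Y_k]$ for some $\alpha_k\in(0,1]$. Its first component $\xi_k$ and the new matrix satisfy
\begin{equation}\label{eq:retr}
\xi_k\oslash C_k=\alpha_k\Delta Y_k-u\be^T-\be v^T,\qquad C_{k+1}=D_1\big(C_k\odot\exp(\xi_k\oslash C_k)\big)D_2 .
\end{equation}
Here $u,v$ are vectors, $\exp$ acts entrywise, and $D_1,D_2$ are the positive diagonal Sinkhorn factors. The line searches ensure
\begin{equation}\label{eq:level}
\phi_k\le\kappa\phi_0\quad\text{for all }k,
\end{equation}
with $\kappa=1$ for the monotone method and $\kappa=e^{\gamma/2}$ for the nonmonotone method, where $\gamma$ is the sum of its line search allowances.

\begin{theorem}\label{thm:trap}
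Fix $n\ge4$ and the parameters $\bar\sigma_{\max}$ and $\gamma$. There are a number $\rho>0$ and a nonempty open set of realizable lists of order $n$, with distinct real entries, with the following property. For each of these lists there is a nonempty open set of starting points from which every iterate of either method satisfies $\|F(Z_k)\|_F\ge\rho$.
\end{theorem}

From these starting points, a stopping tolerance below $\rho$ is never met. This is consistent with \cite{WZB20}, where convergence to a solution is asserted only under an assumption on an accumulation point. The proof needs a bound on the steps that is uniform up to the boundary of the set of doubly stochastic matrices.

\begin{lemma}\label{lem:step}
If $0<\phi_k\le\bar\sigma_{\max}$, then $\|C_{k+1}-C_k\|_F\le2e^{4n}\sqrt{\phi_k}$.
\end{lemma}
\begin{proof}
We drop the index $k$ and write $C':=C_{k+1}$. By \eqref{eq:alg}, $\|(JJ^*+\phi\,\mathrm{id})[\Delta Y]\|_F\le2\phi$. Hence $\|\Delta Y\|_F\le2$ and
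\[
\|\xi\|_C^2\le\|J^*[\Delta Y]\|^2\le\langle\Delta Y,(JJ^*+\phi\,\mathrm{id})[\Delta Y]\rangle_F\le4\phi .
\]
Let $E:=C'-C$ and $G_{ij}:=\log(C'_{ij}/C_{ij})$. These matrices have the same signs, and $E$ has zero row and column sums. By \eqref{eq:retr}, $G$ differs from each of $\xi\oslash C$ and $\alpha\Delta Y$ by a matrix of the form $u\be^T+\be v^T$.

Orient the positive entries of $E$ from rows to columns and the negative entries from columns to rows. The weights $|E_{ij}|$ form a circulation. So each nonzero entry lies on a cycle of at most $2n$ entries with alternating signs. The corresponding signed sum annihilates $u\be^T+\be v^T$. The sum of $|G_{ij}|$ over the cycle therefore equals a signed sum of at most $2n$ entries of $\alpha\Delta Y$. Thus $|G_{ij}|\le4n$ for all $i,j$, and
\[
E_{ij}G_{ij}\ge\frac{E_{ij}^2}{\max\{C_{ij},C'_{ij}\}}\ge e^{-4n}\frac{E_{ij}^2}{C_{ij}} .
\]
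Summing gives $e^{-4n}\|E\|_C^2\le\langle E,G\rangle_F=\langle E,\xi\oslash C\rangle_F\le\|E\|_C\|\xi\|_C$. Since $\|E\|_F\le\|E\|_C$, the lemma follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:trap}]
We use the following consequence of compactness and continuity of the spectrum.
\begin{itemize}
\item[$(*)$] If no matrix in a compact set $\mathcal K$ has spectrum $\La$, then there are $\rho>0$ and an open neighbourhood $\mathcal N$ of $\La$ such that $\|C-M\|_F\ge\rho$ whenever $C\in\mathcal K$ and the spectrum of $M$ is in $\mathcal N$.
\end{itemize}

For $0\le\eta<1/4$, let $\La_\eta$ consist of $n-2$ copies of $1$ and two copies of $-\frac12-\eta$. On doubly stochastic matrices define $\psi(C):=\sum_iC_{ii}^2-(n-4)$. Up to relabelling, a doubly stochastic matrix with spectrum $\La_\eta$ is a direct sum of $n-2$ irreducible blocks. Apart from blocks of order one, there are two possibilities.
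\begin{itemize}
\item There is one block of order three. Its trace is $-2\eta$, so $\eta=0$, its diagonal is zero, and $\psi=1$. An example is $C^{a}:=I_{n-3}\oplus\frac12(\be\be^T-I_3)$.
\item There are two blocks of order two. Their diagonal entries are $\frac14-\frac\eta2$, so $\psi\le\frac14$. Such a matrix $C^b_\eta$ exists for every $\eta$ and is symmetric.
\end{itemize}

Apply $(*)$ to $\La_0$ and the set $\{\frac12\le\psi\le\frac34\}$ to obtain $\rho_0$ and $\mathcal N_0$. Choose $0<\phi<\min\{\rho_0,\bar\sigma_{\max}\}$ so small that the values of $\psi$ at two doubly stochastic matrices within distance $2e^{4n}\sqrt\phi$ differ by less than $\frac14$. Put $\kappa:=e^{\gamma/2}$. Shrink $\mathcal N_0$ so that its lists have distance less than $\phi/(\kappa\sqrt n)$ from $\La_0$, and fix $\eta>0$ with $\La_\eta\in\mathcal N_0$. Apply $(*)$ again, to $\La_\eta$ and the set $\{\psi\ge\frac12\}$, to obtain $\rho$ and $\mathcal N\subset\mathcal N_0$.

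For small $t>0$, the matrix $(1-t)C^b_\eta+\frac tn\be\be^T$ is positive, symmetric, and doubly stochastic, and its spectrum lies in $\mathcal N$. These properties persist if we fix an orthonormal eigenbasis and slightly change the eigenvalues on $\be^\perp$. So $\mathcal N$ contains a nonempty open set of realizable lists with distinct real entries. Let $\La$ be one of them.

Consider the open set of starting points with
\[
\|F(Z_0)\|_F<\phi/\kappa\qquad\text{and}\qquad\psi(C_0)>\tfrac34 .
\]
It is nonempty. Indeed, take $W_0=V_0=0$, let $Q_0$ diagonalize $C^a$ with the eigenvalues ordered to match $\La$, and take $C_0$ positive doubly stochastic and close to $C^a$.

From any such point, \eqref{eq:level} gives $\phi_k<\phi<\rho_0$, so $\psi(C_k)\notin[\frac12,\frac34]$ for all $k$. If $\psi(C_k)>\frac34$, then $\phi_k\ge\rho>0$ by the choice of $\rho$. Lemma \ref{lem:step} then gives $\psi(C_{k+1})>\frac12$, and hence $\psi(C_{k+1})>\frac34$. By induction, $\phi_k\ge\rho$ for all $k$.
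\end{proof}

\section{Concluding remarks}\label{sec:5}
We have shown that, modulo relabelling and transposition, the nonempty solution sets of the PDStIEP have exactly the homotopy types of nonempty finite complexes, and that each type occurs on an open set of lists with distinct entries. We have also shown that realizability is NP-hard with an inverse-polynomial margin, and that the Riemannian Newton-CG methods can fail on open sets of realizable data and starting points.

These are existence results, and they say nothing about randomly generated data. The orders in Theorem \ref{thm:main} are large, and its lists contain nonreal entries. It would be interesting to know whether real lists already give every finite homotopy type, and how the largest number of components of $\cS(\La)/\cG_n$ grows with $n$. We also do not know whether the failure in Theorem \ref{thm:trap} can occur for $n=3$.

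\end{document}
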